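# THE GAIN FROM PROGRAMMING BY ESTIMATION UNDER LOG-CONCAVE ERRORS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that $n\ge2$ persons are to be placed on $n$ jobs, and that the productivity $c_{ij}$ of person $i$ on job $j$ is known only through an observation $c_{ij}+Y_{ij}$. In "programming by estimation" one selects the assignment that is best for the observations. In "purely random programming" one selects an assignment uniformly at random. Let $Z$ and $S$ be the true total productivities so obtained, and let $G$ and $F$ be their distribution functions. Votaw [15] proved that

$$G(s)\le F(s)\tag{1}$$

when the joint distribution of the errors is continuous and completely symmetric. He also proved that the inequality is strict wherever $0<F(s)<1$ if that distribution has full support.

This theorem does not say how much is gained by estimation. We answer that question for log-concave errors. Theorem 1 sharpens (1) by an exponential factor whose constant is best possible. It assumes a log-concave joint density that is invariant under permutations of rows and of columns, and it allows dependent and bounded errors. Theorem 2, the main result, assumes independent errors with a common log-concave density. It defines an explicit deterministic program, with value $\Phi(c)$, and shows that

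$$C^{-1}\Phi(c)\le EZ-ES\le C\min\{\eta^{-1}\Phi((1+\eta)c),\ \Phi(c)\log n\}\qquad(\eta>0).$$

One constant $C$ serves for every $n$, every matrix $c$, and every such density. The factor $\log n$ cannot be reduced in order.

The program itself comes from the work of Meilijson and Nádas [10] and of Natarajan, Song and Teo [13]. There it gives the largest expected optimum compatible with prescribed marginal distributions. That is an upper bound for the expected optimum under independence, but it does not compare the *increments* of the two quantities, and the gain depends on the increments. It is also known that the mean of a perturbed optimizer solves a regularized program (see [2]), although the regularizer generally has no closed form. Our proof estimates this regularizer from both sides for the assignment problem. Other related work treats Gumbel errors (see [5]), the expected optimum when $c=0$ (see [1], [7]), and a single planted assignment (see [11]). A qualitative comparison like (1) for threshold selection is given in [9]. I have found no earlier two-sided estimate of the gain that is uniform in $n$ and $c$.

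**2. The Statistical Assignment Problem.** For an $n\times n$ matrix $b$ and a permutation $\pi$, write $b(\pi)=\sum_i b_{i\pi(i)}$. For matrices and vectors, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm, and $\|\cdot\|$ is the largest absolute value of an entry. Let $U$ be the matrix with every entry $1/n$, so that $ES=\langle c,U\rangle$. A matrix is *centered* if all its row and column sums vanish. The orthogonal projection of $c$ on the centered matrices is denoted by $\tilde c$.

We assume that $Y=(Y_{ij})$ has a density. Let $\pi_b$ be the almost surely unique maximizer of $(b+Y)(\pi)$; thus $Z=c(\pi_c)$. Adding the inequalities that express the optimality of $\pi_c$ and of $\pi_{tc}$ gives

$$c(\pi_{tc})\le c(\pi_c)\qquad(0\le t\le1).\tag{2}$$

When $\pi_0$ is uniform, the case $t=0$ gives (1). This is essentially Votaw's argument.

Symmetry and continuity alone permit no strict improvement of (1). To see this, form $Y$ by arranging $2,4,\dots,2^{n^2}$ at random and adding independent variables uniform on $(0,1/n)$. Any two sums $Y(\pi)$ then differ by more than 1. Hence $G=F$ whenever the sums $c(\pi)$ lie in an interval of length 1.

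We shall use Prékopa's theorem [14]: integrating a log-concave function over some of its variables leaves a log-concave function of the others. For its earlier use with choice probabilities see [4].

**3. Comparison of the Two Performance Functions.** Let $e_{11}$ be the matrix with 1 in cell $(1,1)$ and zeros elsewhere, and put

$$\gamma=\frac n{n-1}\,\frac d{dt}\log\Pr\{\pi_{te_{11}}(1)=1\}\Big|_{t=0}.\tag{3}$$

**THEOREM 1:** *Let $Y$ have a log-concave density invariant under permutations of rows and of columns. Then $\gamma$ exists and is positive, and for all $c$ and $s$*

$$G(s)\le E\big[e^{\theta(S-ES)};\,S\le s\big]\qquad(0\le\theta\le\gamma).\tag{4}$$

*In particular, $G(s)<F(s)$ whenever $0<F(s)<1$. For no $\theta>\gamma$ does (4) hold for all $c$ and $s$.*

**PROOF:** Let $p_\pi(b)=\Pr(\pi_b=\pi)$. The matrices for which $\pi$ is optimal form a convex set, so $p_\pi$ is log-concave by Prékopa's theorem. It is continuous, and $p_\pi(0)=1/n!$.

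The one-sided directional derivative of $\log p_\pi$ at 0 is therefore a finite, concave, positively homogeneous function of the direction. These $n!$ functions sum to zero, because $\sum_\pi p_\pi=1$. Each is thus also convex, and hence linear.

For the identity permutation this linear form is invariant under simultaneous permutations of rows and columns, and it vanishes on constant matrices. It is therefore a multiple of $\sum_i b_{ii}-\langle b,U\rangle$. Since $\Pr\{\pi_{te_{11}}(1)=1\}=(n-1)!\,p_{\rm id}(te_{11})$, the multiple is $\gamma$. This probability is log-concave in $t$ and tends to 1 as $t\to\infty$, so $\gamma>0$. Symmetry and concavity now give

$$p_\pi(tc)\le\frac1{n!}\exp\{t\gamma(c(\pi)-ES)\},\tag{5}$$

with equality to first order in $t$. Summing (5) over the $\pi$ with $c(\pi)\le s$ and using (2), we obtain (4).

The right side of (4) equals $F(s)$ at $\theta=0$. Its derivative there is $a=E[S-ES;\,S\le s]$, which is negative if $0<F(s)<1$. This proves the strict inequality. Finally, replace $(c,s)$ by $(tc,ts)$ and let $t\downarrow0$. The two sides of (4) become $F(s)+t\gamma a+o(t)$ and $F(s)+t\theta a+o(t)$, so $\theta\le\gamma$ is necessary. ∎

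**4. Comparison of the Expected Gain and a Deterministic Program.** From now on the $Y_{ij}$ are independent with a common log-concave density $f$. The letters $C$ and $\kappa$ denote positive absolute constants, which may change from line to line.

Let $T(y)=\Pr(Y_{11}>y)$, and define $q$ on $(0,1)$ by $T(q(u))=u$. Put

$$\beta=nf(q(1/n)),\qquad w(u)=q(1/n)-q(u),\qquad \psi(x)=\int_{1/n}^x w(u)\,du.\tag{6}$$

The function $\psi$ is nonnegative, convex and continuous on $[0,1]$. With $X$ ranging over the doubly stochastic matrices, define

$$\Psi(X)=\sum_{i,j}\psi(x_{ij}),\qquad \Phi(c)=\max_X\{\langle c,X-U\rangle-\Psi(X)\}.\tag{7}$$

Let $V(b)=E\max_\pi(b+Y)(\pi)$. This function is convex, and its gradient is the matrix $x(b)$ with entries $\Pr\{\pi_b(i)=j\}$. Put

$$\Delta(c)=V(c)-V(0)-\langle c,U\rangle,\qquad \Gamma(c)=EZ-ES=\langle c,\nabla\Delta(c)\rangle.$$

Since $\Delta$ is convex and nonnegative and $\Delta(0)=0$,

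$$\Delta(c)\le\Gamma(c)\le\eta^{-1}\Delta((1+\eta)c)\qquad(\eta>0).\tag{8}$$

Each of $\Phi$, $\Delta$ and $\Gamma$ depends on $c$ only through $\tilde c$.

**THEOREM 2:** *There is an absolute constant $C$ with the following property. If the errors are independent with a common log-concave density, then for every $n\ge2$, every $c$ and every $\eta>0$,*

$$C^{-1}\Phi(c)\le\Delta(c)\le C\,\Phi(c),\tag{9}$$

$$C^{-1}\Phi(c)\le EZ-ES\le C\min\{\eta^{-1}\Phi((1+\eta)c),\ \Phi(c)\log n\}.\tag{10}$$

The proof rests on five lemmas, for which we first make some preparations.

*Normalization.* By shifting the errors and changing the unit of measurement, we may assume that $q(1/n)=0$ and $\beta=1$. Take $f$ to vanish off the interior of its support. Let $I(u)=f(q(u))$, with $I(0)=I(1)=0$. Then $f=I\circ T$, $w=-q$ and $w'=1/I$. Since $I'=-(\log f)'\circ q$ almost everywhere, $I$ is concave (see [3]). Hence $I(u)/u$ is nonincreasing and $I(u)/(1-u)$ is nondecreasing. As $I(1/n)=1/n$, we have

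$$u\le I(u)\le\frac2n\quad\Big(u\le\frac1n\Big),\qquad \frac{1-u}{n-1}\le I(u)\le u\quad\Big(u\ge\frac1n\Big).\tag{11}$$

Write $\zeta(y)=\max\{1,nT(y)\}$. From (11), directly or by integration,

$$f\le T+2/n,\qquad nf\le2\zeta,\qquad \zeta(y+t)\le e^{|t|}\zeta(y),\qquad nT(y)\le e^{-y}\ \ (y\ge0),\tag{12}$$

$$w(u)\le-n\log(1-u),\qquad w(v)-w(u)\ge\log(v/u)\quad(1/n\le u\le v).\tag{13}$$

In particular $EY_{11}^+\le1/n$. Moreover, $w$ is a convex function of $\log u$, so $w(u)/\log(nu)$ is nondecreasing for $u>1/n$. We call this the *chord inequality*. Finally,

$$x\,w(x/e)\le\psi(x)\le n(x-1/n)^2,\qquad \psi(x)\ge\frac n{2L}(x-1/n)^2\quad(x\le L/n,\ L\ge2).\tag{14}$$

The first inequality follows from $\psi(x)\ge\int_0^xw$ and Jensen's inequality in the variable $\log u$. The others follow from (11) and $\psi(x)=\int_{1/n}^x(x-u)\,du/I(u)$.

**LEMMA 1:** *Let $\xi_l=Y_l+A_l$ for at most $n$ indices $l$, where the $Y_l$ are independent with density $f$ and the $A_l$ are constants. Then $\max_l\xi_l$ has density at most 3. The two largest $\xi_l$ lie within $\delta$ of each other with probability at most $3\delta$.*

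**PROOF:** The density of the maximum at $y$ is $\sum_lf(y-A_l)\prod_{m\ne l}(1-T(y-A_m))$. By (12) this is at most 2 plus the probability that exactly one $\xi_l$ exceeds $y$.

Next let $R_l=\max_{m\ne l}\xi_m-A_l$, so that $\sum_lET(R_l)=1$. The second probability is $\int_0^\delta\sum_lEf(R_l+t)\,dt$, which is at most $3\delta$ by (12). ∎

*Thresholds.* Fix $b$ and a cell $(i,j)$. Let $\pi^+$ and $\pi^-$ be the best permutations for $b+Y$ that respectively use and avoid this cell, and put

$$R_{ij}(b)=(b+Y)(\pi^-)-(b+Y)(\pi^+)+Y_{ij}.$$

This threshold is independent of $Y_{ij}$, and $\pi_b$ uses the cell exactly when $Y_{ij}>R_{ij}(b)$. Thus $x_{ij}(b)=ET(R_{ij}(b))$.

Conditioning on the rows other than $i$, we see from Lemma 1 that $R_{ij}(b)$ has density at most 3. Also $f$ is bounded and has at most two discontinuities. By dominated convergence, the derivative of $x_{ij}$ in a direction $h$ is

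$$\partial_hx_{ij}(b)=E\big[f(R_{ij}(b))\,\{h(\pi^+)-h(\pi^-)\}\big],\tag{15}$$

and it is continuous in $b$. Hence $V$ is twice continuously differentiable.

*The conjugate function.* Define

$$D(X)=\sup_b\{\langle b,X\rangle-V(b)+V(0)\}=\sup_b\{\langle b,X-U\rangle-\Delta(b)\}.\tag{16}$$

Then $D$ is convex and nonnegative, and $D(U)=0$. The supremum is attained at $b$ exactly when $x(b)=X$. Lemmas 2 and 5 compare $D$ with $\Psi$ in the two directions.

**LEMMA 2:** *With $\theta=10^{-5}$, every doubly stochastic $X$ satisfies $\Psi(U+\theta(X-U))\le\theta D(X)$.*

**PROOF:** We may assume that $X$ has positive entries, since $\Psi$ is continuous and $D(U+t(X-U))\le D(X)$ for $0<t<1$.

Order the rows uniformly at random. Let $X_k$ be obtained from $X$ by keeping the first $k$ rows and replacing each of the others by their average. Then $X_0=U$ and $X_n=X$. Suppose that row $i$ comes $k$th. Put $m=n-k+1$, and let $y$ be the average of the last $m$ rows of $X$. Note that $y_j\le1/m$.

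The supremum defining $D(X_{k-1})$ is attained. Indeed, it suffices to consider centered $b$. The objective is at most $\langle b,X_{k-1}\rangle-\max_\pi b(\pi)$ plus a constant, and this tends to $-\infty$ as $|b|\to\infty$ because $X_{k-1}$ has positive entries. By averaging over permutations of the last $m$ rows we obtain a maximizer $b$ in which those rows are equal. Then $x(b)=X_{k-1}$ and $\langle b,X_k\rangle=\langle b,X_{k-1}\rangle$.

Let $v(h)$ be the value of $V$ after the vector $h$ is added to row $i$ of $b$. By (16),

$$D(X_k)-D(X_{k-1})\ge\sum_jh_jx_{ij}-v(h)+v(0).\tag{17}$$

Here $v(h)=E\max_j(\xi_j+h_j)$, where $\xi_j$ is the largest permutation sum of $b+Y$ that uses $(i,j)$. Write $R_j=R_{ij}(b)$ and $p_j(t)=ET(R_j-t)$, so that $p_j(0)=y_j$.

We take $h=g+H$ with $H\ge0$. If $m>n/2$, let $272g_j$ be the number $nx_{ij}-1$ truncated to $[-1,1]$. Otherwise let $g=0$. We estimate the contributions of $g$ and $H$ to (17) in turn.

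Suppose $m>n/2$. If adding $g$ moves the maximum from index $l$ to index $j$, then

$$\max(\xi+g)-\max\xi-g_l=g_j-g_l-(\xi_l-\xi_j),$$

and $\xi_l-\xi_j=|Y_{ij}-R_j|\ge|Y_{il}-R_l|$. By (12), the density of $R_j-Y_{ij}$ on $[-1,1]$ is at most $2e(1+ny_j)/n\le17/n$. Consequently

$$v(g)-v(0)-\langle g,y\rangle\le\sum_jE\big(2|g_j|-|Y_{ij}-R_j|\big)^+\le68|g|^2/n.$$

Given $i$ and $m$, the mean of $x_{ij}-y_j$ over the order is $\frac{m-1}m\frac n{n-1}(x_{ij}-1/n)$, and the coefficient is at least $1/2$. Put $\chi(x)=\min\{n(x-1/n)^2,|x-1/n|\}$. For fixed $i$, the number $m$ is uniform on $\{1,\dots,n\}$. The mean contribution of $g$ is therefore at least

$$\frac12\Big(\frac1{544}-\frac{68}{272^2}\Big)\sum_j\chi(x_{ij})=\frac1{2176}\sum_j\chi(x_{ij}).$$

Raising several coordinates increases a maximum by at most the sum of the separate increases. Since $\|g\|\le1/2$, this gives

$$v(g+H)-v(g)\le\sum_j\int_0^{H_j}p_j(t+1)\,dt.$$

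By Jensen's inequality $p_j'\le I(p_j)$, so $p_j(t)\le u$ whenever $0\le t\le w(u)-w(y_j)$. Optimizing over $H_j$ therefore contributes at least

$$\int_0^\infty(x_{ij}-p_j(t+1))^+dt\ge\int_0^{x_{ij}}(w(u)-w(1/m)-1)^+du,$$

where $w(1)$ means $\sup w$.

Let $u\ge e^2/n$. The chord inequality gives $(w(u)-w(1/m))^+\ge w(u)\{1-\log(n/m)/\log(nu)\}$. Also $E\log(n/m)\le1$. Using the chord inequality again, and then (13), we get

$$E(w(u)-w(1/m)-1)^+\ge w(u/e)-1\ge w(u/e^2).$$

If $x_{ij}\ge e^2/n$, the mean contribution of $H_j$ is thus at least $e^2\psi(x_{ij}/e^2)\ge x_{ij}w(x_{ij}/e^3)$.

Summing (17) over the rows and averaging over the order yields

$$D(X)\ge\frac1{2176}\sum_{i,j}\chi(x_{ij})+\sum_{x_{ij}\ge42/n}x_{ij}\,w(x_{ij}/e^3).\tag{18}$$

Now put $x'=1/n+\theta(x-1/n)$. If $x\ge42/n$, then $x'\le x/e^3$, so $\psi(x')\le\theta x\,w(x/e^3)$. If $x<42/n$, then (14) gives $\psi(x')\le42\theta^2\chi(x)\le\theta\chi(x)/2176$. The lemma follows from (18). ∎

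Let $M_m$ be the expected largest permutation sum of an $m\times m$ matrix of errors; thus $M_n=V(0)$. We shall use the following theorem of [8] and [12]. For an $n\times n$ matrix of independent standard exponential variables, the expected least permutation sum is $\sum_{k\le n}k^{-2}$, which is less than 2.

**LEMMA 3:** *There are absolute constants $n_1\ge4$ and $\varepsilon_1>0$ such that, if $n\ge n_1$ and $\|b\|\le\varepsilon_1$, every threshold $R=R_{ij}(b)$ satisfies*

$$E\,\zeta(R)\log\zeta(R)\le C,\qquad Ef(R)\ge\kappa/n.\tag{19}$$

*Furthermore, $M_n-M_{n-1}\le C$ for $n\ge n_1$.*

**PROOF:** Take $\varepsilon_1\le1/16$. By (13), each $Y_{ij}$ is at least $-n$ times a standard exponential variable, and these variables are independent. Hence $M_n\ge-2n$, and $EY(\pi_b)\ge M_n-2n\|b\|\ge-3n$. Since $\sum EY_{ij}^+\le n$, we obtain from (13), with $\zeta_{ij}=\zeta(R_{ij})$,

$$4n\ge\sum_{i,j}E[Y_{ij}^-;\,Y_{ij}>R_{ij}]=\sum_{i,j}E\int_0^{T(R_{ij})}w^+\ge\frac1n\sum_{i,j}E(\zeta_{ij}\log\zeta_{ij}-\zeta_{ij}+1).$$

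The first inequality of (19) therefore holds for at least one cell.

Interchanging two rows and two columns of $b$ changes each permutation sum by at most $8\|b\|$. By the symmetry of $Y$, the thresholds of any two cells can thus be coupled so as to differ by at most $16\|b\|$. By (12), the first inequality of (19) holds for every cell.

Some cell has $x_{ij}(b)\ge1/n$. The same coupling and (12) show that every cell has $nET(R)\ge1-C\|b\|$, and this is at least $1/2$ if $\varepsilon_1$ is small. Choose an absolute $L\ge2$ such that $E[\zeta(R);\,\zeta(R)>L]\le1/4$. Then

$$\Pr\{1/8\le nT(R)\le L\}\ge1/(8L).\tag{20}$$

Take $n_1\ge32L$. On the event in (20) we have $f(R)\ge1/(8n)$ by (11), and $R\le\log8$ by (12). This completes the proof of (19).

Now let $R=R_{11}(0)$. Then $\Pr(R>y)$ is the probability that the optimum avoids $(1,1)$ when $Y_{11}$ is set equal to $y$. All permutations that avoid $(1,1)$ are equivalent under permutations of rows $2,\dots,n$ and of columns $2,\dots,n$. Hence $\Pr(R>y)$ is a constant multiple of the probability that one fixed permutation is optimal. By Prékopa's theorem it is log-concave in $y$.

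By (13), $T(-32L)\ge1-e^{-32L/n}\ge16L/n$. Since $ET(R)=1/n$, it follows that $\Pr(R>-32L)\ge1-1/(16L)$. On the other hand, $\Pr(R>\log8)\le1-1/(8L)$ by (20). Log-concavity now forces exponential decay beyond $\log 8$ at an absolute rate, so $ER^+\le C$. Finally, $M_n-M_{n-1}=E\max(Y_{11},R)\le C$. ∎

**LEMMA 4:** *There is an absolute $\varepsilon_2>0$ such that $D(U+N)\le Cn|N|^2$ whenever $n\ge n_1$, $N$ is centered, and $\|N\|\le\varepsilon_2/n$.*

**PROOF:** Let $\|b\|\le\varepsilon$, where the absolute constant $\varepsilon\le\varepsilon_1$ will be chosen below. Fix rows $i\ne k$. Consider $V$ as a function of a vector $a$ that is added to row $i$ of $b$ and subtracted from row $k$. Let $Q_b$ be its Hessian at $a=0$. We claim that

$$\sum_la_l=0\ \text{ and }\ a_j=\|a\|=1\quad\text{imply}\quad(Q_ba)_j\ge\kappa/n.\tag{21}$$

The quantity $(Q_ba)_j$ is the derivative of $x_{ij}-x_{kj}$ in the direction just described. Put $R=R_{ij}(b)$. By (15), the derivative of $x_{ij}$ is

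$$E\big[f(R)\{a_j-a_{\pi^+(k)}-a_{\pi^-(i)}+a_{\pi^-(k)}\}\big].\tag{22}$$

The derivative of $-x_{kj}$ has the same form with $i$ and $k$ interchanged, so it suffices to bound (22) from below.

Let $\mu$ be the measure with density $f(R)$ with respect to the underlying probability. Its total mass $\lambda$ is at least $\kappa/n$ by (19). Let $\ell$ be any of the three random indices in (22). We show that under $\mu$ it is nearly uniform on the columns other than $j$.

The index $\ell$ is the column given to a certain row by the best permutation of a certain class, namely those using or those avoiding $(i,j)$. Define its *margin* as the loss in the best sum within that class when the row is forbidden to take column $\ell$. Put $\delta=8\varepsilon$, and let $A$ be the event that the margin exceeds $\delta$. By Lemma 1, applied conditionally on the other rows, $\Pr(A^c)\le3\delta$. Set

$$f_\delta(y)=\inf_{|t|\le\delta}f(y+t),\qquad\nu_l=E[f_\delta(R);\,A,\ \ell=l].$$

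Interchanging two columns $l,l'\ne j$ of $b$ changes every permutation sum by at most $4\varepsilon$. It therefore changes $R$ by at most $\delta$, and it leaves $\ell$ unchanged on $A$. By the symmetry of $Y$, the value of $\mu(\ell=l)$ after the interchange is the value of $\mu(\ell=l')$ before it. Hence $\mu(\ell=l')\ge\nu_l$ for all $l,l'\ne j$.

Let $\nu$ be the average of the $\nu_l$ over $l\ne j$. Then $0\le\nu\le\lambda/(n-1)$. The numbers $\mu(\ell=l)-\nu$, $l\ne j$, are nonnegative, and their sum is at most

$$r=E[f(R)-f_\delta(R)1_A].$$

The upper level sets of $f$ are intervals, so $\int\{\min(f,z)-\min(f_\delta,z)\}\le2\delta z$ for every $z>0$. Take $z=L'/n$. Since $R$ has density at most 3 and $\Pr(A^c)\le3\delta$,

$$nr\le E(2\zeta(R)-L')^++9\delta L'.$$

By (19) we may choose first $L'$ and then $\varepsilon$, both absolute, so that $r\le\lambda/12$ for all three indices.

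Because $\sum_{l\ne j}a_l=-1$, the expectation $E[f(R)a_\ell]$ lies within $\lambda/12$ of $\mu(\ell=j)-\nu$. Of the three indices only $\pi^-(k)$ can equal $j$, and it enters (22) with a positive sign. Thus (22) is at least $\lambda-\lambda/(n-1)-\lambda/4\ge\lambda/4$. This proves (21).

The matrix $Q_b$ is symmetric and annihilates constant vectors. Applying (21) to its suitably normalized eigenvectors shows that $\langle a,Q_ba\rangle\ge\kappa|a|^2/n$ whenever $\sum a_l=0$.

Now let $b$ be centered, with rows $b_i$, and let $x_i$ be the rows of $x(b)$. Interchanging rows $i$ and $k$ of $b$ reverses the sign of $x_i-x_k$. Let $b^t$, $0\le t\le1$, be the segment from the interchanged matrix to $b$. Then $\|b^t\|\le\varepsilon$ and

$$2(x_i-x_k)=\int_0^1Q_{b^t}(b_i-b_k)\,dt.$$

Hence $\|x_i-x_k\|\ge\kappa\|b_i-b_k\|/n$ and $\langle x_i-x_k,b_i-b_k\rangle\ge\kappa|b_i-b_k|^2/n$. Maximize the first inequality over $i,k$, sum the second over $i,k$, and use $\sum_ib_i=0$. The result is

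$$\|x(b)-U\|\ge\kappa\|b\|/n,\qquad\langle b,x(b)-U\rangle\ge\kappa|b|^2/n.\tag{23}$$

Consider the map $b\mapsto x(b)-U$ on the ball $\|b\|\le\varepsilon$ in the space of centered matrices. By the second inequality in (23), the straight homotopy from this map to the identity has no zero on the boundary. Its Brouwer degree at 0 is therefore 1. By the first inequality, the degree is also 1 at every centered $N$ with $\|N\|<\kappa\varepsilon/n$.

Every such $N$ thus equals $x(b)-U$ for some $b$ in the ball. By (23), $|b|\le Cn|N|$. Hence $D(U+N)=\langle b,N\rangle-\Delta(b)\le Cn|N|^2$. ∎

**LEMMA 5:** *There is an absolute $\theta\in(0,1)$ such that $D(U+\theta(X-U))\le\theta\Psi(X)$ for all $n\ge2n_1$ and all doubly stochastic $X$.*

**PROOF:** Let $\alpha\le1/4$ be a constant to be chosen. Call a cell *large* if $x_{ij}\ge1/(\alpha n)$. Put $s_{ij}=\alpha x_{ij}$ on large cells and $s_{ij}=0$ elsewhere.

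Mark the cells independently with probabilities $s_{ij}$. Independently choose $\lfloor n/2\rfloor$ rows at random. A mark is *eligible* if its row is chosen and no other mark shares its row or column. Given that a cell is marked, its mark is eligible with probability at least $\frac13(1-2\alpha)\ge\frac16$. Thin the eligible marks independently so that each cell is *kept* with probability exactly $s_{ij}/6$. The kept cells form a partial assignment of size $k\le n/2$.

Let the $u_{ij}$ be independent uniform variables on $(0,1)$, independent of all the preceding choices. Define

$$Y'_{ij}=q(u_{ij}),\qquad Y_{ij}=\begin{cases}q(s_{ij}u_{ij})&\text{on marked cells},\\ q(s_{ij}+(1-s_{ij})u_{ij})&\text{on the others}.\end{cases}$$

Both $Y$ and $Y'$ have the distribution of the error matrix. Complete the kept cells to a permutation $\rho$ by the assignment that is best for $Y'$ on the remaining rows and columns.

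Let $X'$ be the mean of the permutation matrix of $\rho$. Since $V(b)\ge\langle b,X'\rangle+EY(\rho)$ for all $b$,

$$D(X')\le M_n-EY(\rho).\tag{24}$$

Given the kept cells, the completion is uniform. Thus $X'=s/6+B$, where $B$ is the mean of a matrix equal to $1/(n-k)$ on the remaining rows and columns and to zero elsewhere. It follows that $\|B-U\|\le1/n$ and $\sum|B_{ij}-1/n|\le3Ek$. Hence

$$n|B-U|^2\le\tfrac12\sum s_{ij}.\tag{25}$$

We next estimate $EY(\rho)$. A kept cell has $Y_{ij}\ge-w(s_{ij})$. For $n/2<m\le n$, Lemma 3 applied at size $m$, with its own normalization, gives

$$M_m-M_{m-1}\le q(1/m)+\frac C{mI(1/m)}.$$

By (11) the right side is at most an absolute constant. The expected $Y'$-sum of the completion is therefore at least $M_n-C\,Ek$.

It remains to replace $Y'$ by $Y$ in the completion, which affects only large cells. On such a cell, dropping subscripts, we have $1/n\le s\le1/4$ and

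$$Y'-Y\le g(u):=w(s+(1-s)u)-w(u).$$

The function $g$ is nonnegative, and it is nonincreasing because $(1-u)/I(u)$ is. The cell lies in the completion with probability at most $2/n$. Its expected loss is therefore at most

$$\int_0^{2/n}g\le\frac2n\,w(s+2/n)+\frac1n\le13s,$$

where we used (13) and $s+2/n\le1/2$.

Substitution in (24) gives

$$D(X')\le\sum_{\rm large}\frac{s_{ij}}6\{w(s_{ij})+C_1\},$$

with an absolute $C_1$ that does not depend on $\alpha$. Choose $\alpha=e^{-C_1-2}$. By (13), $w(s_{ij})+C_1\le w(x_{ij}/e)-1$. By (14), therefore,

$$D(X')\le\frac\alpha6\sum_{\rm large}\{\psi(x_{ij})-x_{ij}\}=\frac\alpha6\{\Psi(X)-P\},\qquad P:=\sum_{\rm large}x_{ij}+\sum_{\rm not\ large}\psi(x_{ij}).$$

Let $N=\frac\alpha6(X-U)-(X'-U)$, which is centered. The matrix $N+(B-U)$ equals $-\alpha/(6n)$ on large cells and $\frac\alpha6(x_{ij}-1/n)$ on the others. Hence $\|N\|\le2/n$, and $n|N|^2\le CP$ by (14) and (25).

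For a small absolute $\tau>0$, convexity and Lemma 4 now give

$$\begin{aligned}D\big(U+\tfrac{\tau\alpha}6(X-U)\big)&\le\tfrac12D(U+2\tau(X'-U))+\tfrac12D(U+2\tau N)\\&\le\tfrac{\tau\alpha}6\{\Psi(X)-P\}+C\tau^2P\le\tfrac{\tau\alpha}6\Psi(X).\end{aligned}$$

Take $\theta=\tau\alpha/6$. ∎

**PROOF OF THEOREM 2:** Apply Lemma 2 with $X=x(c)$. It gives

$$\Phi(c)\ge\theta\{\langle c,X-U\rangle-D(X)\}=\theta\Delta(c).$$

If $n\ge2n_1$, Lemma 5 and (16) give $\Delta(c)\ge\kappa\{\langle c,X-U\rangle-\Psi(X)\}$ for every $X$. Hence $\Delta(c)\ge\kappa\Phi(c)$.

Now let $n<2n_1$, so that constants depending only on $n$ are absolute. By (12) and (13), $E|Y_{11}|\le n+1$. Thus $E|R_{11}(0)-Y_{11}|\le C$, and the probability in (3) is at least $3/4$ at an absolute value of $t$. By log-concavity, $\gamma\ge\kappa$.

Take $c$ centered. The sums $c(\pi)$ have mean zero and do not all vanish unless $c=0$. By compactness, $\min_\pi c(\pi)\le-\kappa|c|$. Using (4) with $\theta=\gamma$ for $s<0$ and with $\theta=0$ for $s\ge0$, we obtain

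$$\Gamma(c)=\int(F-G)\,ds\ge E[S^-(1-e^{-\gamma S^-})]\ge\kappa\min(|c|^2,|c|).$$

By (8), $\Delta(c)\ge\Gamma(c/2)$. By (14) with $L=n$ and the bound $|X-U|\le\sqrt n$, we have $\Phi(c)\le\min(|c|^2/2,\sqrt n\,|c|)$. This completes the proof of (9).

In view of (8), only the bound involving $\log n$ remains. Take $\eta=1/(1+\log n)$ and $x'=1/n+(x-1/n)/64$. If $x\ge16/n$, the chord inequality and (14) give

$$64\psi(x')\le x\,w(x/e^2)\le(1-\eta)\,x\,w(x/e)\le\psi(x)/(1+\eta).$$

If $x<16/n$, then (14) gives $64\psi(x')\le\psi(x)/2\le\psi(x)/(1+\eta)$. Substituting $U+(X-U)/64$ in (7), we find that $\Phi((1+\eta)c)\le128\,\Phi(c)$. Together with (8) and (9) this proves (10). ∎

**5. Consequences and Examples.** For standard exponential errors, $\psi(x)=x\log(nx)-x+1/n$, and (7) is the transportation program with an entropy penalty. For errors uniform on $(0,1)$, the penalty is quadratic: $\psi(x)=(x-1/n)^2/2$. The next bound requires no program to be solved.

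**COROLLARY:** *Under the hypotheses of Theorem 2,*

$$EZ-ES\ge\frac\kappa n\sum_{i,j}\min\{\beta\tilde c_{ij}^{\,2},\ |\tilde c_{ij}|\}.\tag{26}$$

*If $\beta\tilde c_{ij}\le1$ for all $i,j$, the reverse inequality holds with $C$ in place of $\kappa$.*

**PROOF:** Normalize as in Section 4, and let $A$ be the sum in (26). Let $g$ be $\tilde c$ with its entries truncated to $[-1,1]$. Then $\|\tilde g\|\le4$, $|\tilde g|^2\le A$ and $\langle c,\tilde g\rangle=A$. Substituting $X=U+\tilde g/(4n)$ in (7) and using (14) gives $\Phi(c)\ge3A/(16n)$.

For $t\le2$, (12) gives

$$\max_{0\le x\le1}\{t(x-1/n)-\psi(x)\}=\int_0^t\{T(-r)-1/n\}\,dr\le\frac Cn\min(t^2,|t|).$$

Under the additional hypothesis, therefore, $\Phi(2c)\le CA/n$. Now apply (10) with $\eta=1$. ∎

Since $\operatorname{Var}S=|\tilde c|^2/(n-1)$ (see [6]), the gain lies between two absolute multiples of $\beta\operatorname{Var}S$ whenever $\beta\|\tilde c\|\le1$. Consider the case singled out in [15], that of independent normal errors with common variance $\sigma^2$. Here $\kappa\sqrt{\log n}\le\beta\sigma\le\sqrt{2\log n}$. Hence, if $\|\tilde c\|\le\sigma/\sqrt{2\log n}$,

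$$\kappa\,\frac{\sqrt{\log n}}\sigma\operatorname{Var}S\le EZ-ES\le C\,\frac{\sqrt{\log n}}\sigma\operatorname{Var}S.$$

The proof of the corollary shows that the lower bound in (10) has the correct order when $\beta\|\tilde c\|\le1$. The order $\Phi(c)\log n$ also occurs. Take standard exponential errors and $c=(\log n)e_{11}$. Then

$$\Phi(c)\le n^{-1}\int_0^{\log n}(e^r-1)\,dr\le1.$$

After normalization, $Y_{11}+\log n$ is standard exponential and independent of $R_{11}(0)$. By (20), cell $(1,1)$ is selected with probability at least $1/(64L)$ for $n\ge n_1$. Thus $EZ-ES\ge\kappa\log n$ for large $n$.

Both theorems apply to the transportation problem of [15] after $c$ and $Y$ are replaced by their negatives. No attempt has been made to optimize the constant in Theorem 2. The assignment problem with three or more indices is not covered by these proofs.

## REFERENCES

[1] D. J. Aldous, "The ζ(2) limit in the random assignment problem," *Random Structures and Algorithms*, Vol. 18 (2001), pp. 381–418.

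[2] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach, "Learning with differentiable perturbed optimizers," arXiv:2002.08676 (2020).

[3] S. G. Bobkov, "Extremal properties of half-spaces for log-concave distributions," *Ann. Probab.*, Vol. 24 (1996), pp. 35–48.

[4] A. Caplin and B. Nalebuff, "Aggregation and imperfect competition: on the existence of equilibrium," *Econometrica*, Vol. 59 (1991), pp. 25–59.

[5] T. Hazan and T. Jaakkola, "On the partition function and random maximum a-posteriori perturbations," arXiv:1206.6410 (2012).

[6] W. Hoeffding, "A combinatorial central limit theorem," *Ann. Math. Stat.*, Vol. 22 (1951), pp. 558–566.

[7] M. Lifshits and A. Tadevosian, "On the maximum of random assignment process," arXiv:2201.11390 (2022).

[8] S. Linusson and J. Wästlund, "A proof of Parisi's conjecture on the random assignment problem," *Probab. Theory Related Fields*, Vol. 128 (2004), pp. 419–440.

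[9] Y. Lu and J. Smits, "Decision noise in threshold selection," arXiv:2610.11089 (2026).

[10] I. Meilijson and A. Nádas, "Convex majorization with an application to the length of critical paths," *J. Appl. Probab.*, Vol. 16 (1979), pp. 671–677.

[11] M. Moharrami, C. Moore, and J. Xu, "The planted matching problem: phase transitions and exact results," arXiv:1912.08880 (2019).

[12] C. Nair, B. Prabhakar, and M. Sharma, "Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures," *Random Structures and Algorithms*, Vol. 27 (2005), pp. 413–444.

[13] K. Natarajan, M. Song, and C.-P. Teo, "Persistency model and its applications in choice modeling," *Management Science*, Vol. 55 (2009), pp. 453–469.

[14] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, Vol. 34 (1973), pp. 335–343.

[15] D. F. Votaw, Jr., "Statistical programming," *Ann. Math. Stat.*, Vol. 31 (1960).
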